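\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\sumN}{\sum_{i=1}^n}
\newcommand{\DP}{\textnormal{DP}}

\title{Sufficientness postulates with data-dependent weights\\ for measure-valued P\'olya sequences}
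\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sariev and Savov proved that an exchangeable process is a measure-valued P\'olya sequence (MVPS) if its predictive distributions combine, with deterministic weights, the marginal distribution and the sample average of a probability kernel. We let the weights be arbitrary functions of the data. When the observations share one weight, we show that the kernel is still a conditional distribution and that, if the conditioning $\sigma$-algebra is essentially infinite, the process is an MVPS with a random concentration parameter. It suffices that the rule holds up to an error $o(1/n)$ along a subsequence, and this rate is sharp. When every observation has its own weight, we find all exchangeable solutions for kernels with a singular component, under a positivity condition that cannot be dropped. The kernel is then built from the difference of two conditional distributions, and the process is a stratified species sampling sequence. This extends a theorem of Hansen and Pitman from point masses to kernels.
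\end{abstract}

\section{Introduction}

Under a Dirichlet process prior, the forecast of the next observation is a weighted average of the prior guess and the empirical measure, with a weight fixed by the sample size. Regazzini \cite{regazzini} and Lo \cite{lo} showed that this property singles out the Dirichlet process; see \cite[Section 4]{lpz} for a recent account. Results that recover a prior from the form of its predictions are known as sufficientness postulates \cite{zabell,bacallado}.

Sariev and Savov \cite{ss} extended this characterization from point masses to an arbitrary probability kernel $R$. Let $(X_n)_{n\geq1}$ be exchangeable with marginal distribution $\nu$, and write $\PP_n(\cdot)=\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)$. Their Theorem 3.1 says that if
\begin{equation}\label{eq:fixed}
\PP_n=(1-a_n)\nu+a_n\cdot\frac1n\sumN R_{X_i}
\end{equation}
for all $n$ and some constants $a_n\in(0,1)$, then $(X_n)_{n\geq1}$ is a \textit{measure-valued P\'olya sequence} (MVPS). By \cite{ss2}, $R$ is then a conditional distribution for $\nu$, so the process is one of the kernel based Dirichlet sequences of Berti et al.\ \cite{berti}. Chorbadzhiyska, Sariev and Savov \cite{css} have since described these models as Dirichlet process mixtures, and have extended the theory to null reinforcement and to conditionally identically distributed sequences.

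In \eqref{eq:fixed}, the trust placed in the sample is decided before the sample is seen. This rules out some common models. A prior on the concentration parameter \cite{good,antoniak}, for instance, leads to a rule of the form
\begin{equation}\label{eq:common}
\PP_n=(1-A_n)\nu+A_n\cdot\frac1n\sumN R_{X_i},\qquad A_n=a_n(X_1,\ldots,X_n)\in[0,1].
\end{equation}
Species sampling models \cite{pitman} go further and give each observation its own weight,
\begin{equation}\label{eq:free}
\PP_n=\Bigl(1-\sumN W_{n,i}\Bigr)\nu+\sumN W_{n,i}R_{X_i},\qquad W_{n,i}=w_{n,i}(X_1,\ldots,X_n).
\end{equation}
Our aim is to find the exchangeable processes that obey \eqref{eq:common} or \eqref{eq:free} when neither the kernel nor the weight functions are specified.

The closest earlier result on random weights concerns $R_x=\delta_x$ with $\nu$ diffuse. In that setting, Hansen and Pitman \cite{hp} proved that \eqref{eq:free} characterizes species sampling sequences, and the solutions of \eqref{eq:common} can then be deduced from Gnedin and Pitman's description of Gibbs partitions \cite{gp}. Those arguments start from the ties in the sample. For a general kernel there may be no ties, and the existence of an underlying partition has to be proved. Kernel versions of species sampling sequences are discussed as models in \cite[Remark 3.5]{css}, but we know of no predictive characterization of them.

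We prove two main results. Theorem \ref{thm:common} treats \eqref{eq:common} for every kernel. It shows that $R$ is a conditional distribution and that, unless $R$ reduces to a finite partition, randomizing the concentration parameter of an MVPS is the only way to produce a random weight. The rule is only assumed up to an error $o(1/n)$ along a subsequence, so the theorem strengthens \cite[Theorem 3.1]{ss} even for deterministic weights. Theorem \ref{thm:free} treats \eqref{eq:free} for kernels that have a singular component with respect to $\nu$. Here new kernels appear, which are not conditional distributions, and we determine all of them together with the corresponding priors.

Section \ref{sec:model} fixes notation and introduces the processes that occur. Section \ref{sec:results} contains the two theorems, examples showing the role of their hypotheses, and a complement on finite partitions. All proofs are in Section \ref{sec:proofs}.

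\section{The model}\label{sec:model}

\subsection{Preliminaries}

Let $\XX$ be a Polish space with Borel $\sigma$-algebra $\mathcal{X}$, and fix a countable algebra $\mathcal{A}$ generating $\mathcal{X}$. For a finite signed measure $\mu$, a probability kernel $R$ and a bounded measurable function $f$, we write
\[\mu f=\int f\,d\mu,\qquad Rf(x)=\int f\,dR_x,\qquad \mu R=\int R_x\,\mu(dx).\]
The maps $x\mapsto R_x(B)$ generate a countably generated $\sigma$-algebra, denoted $\sigma(R)$. By $R=\nu(\cdot\mid\cG)$ we mean that $R$ agrees $\nu$-a.e.\ with a regular conditional distribution (r.c.d.) for $\nu$ given $\cG$. If $\cG$ is countably generated, such an $R$ is \textit{proper}: for $\nu$-a.e.\ $x$, we have $R_x(G)=\ind_G(x)$ for all $G\in\cG$. Conditional distributions for a finite measure are those of its normalization.

Throughout, $(X_n)_{n\geq1}$ is an exchangeable sequence in $\XX$ with directing random measure $\tP$, so that the $X_n$ are i.i.d.\ with law $\tP$ given $\tP$. We put $\nu=\EE[\tP]$ and $\cF_n=\sigma(X_1,\ldots,X_n)$. Then $\PP_n=\EE[\tP\mid\cF_n]$ and, for bounded measurable $f$,
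\begin{equation}\label{eq:limits}
\PP_nf\longrightarrow\tP f\qquad\mbox{and}\qquad\frac1n\sumN f(X_i)\longrightarrow\tP f\qquad\mbox{a.s.}
\end{equation}
The sequence is i.i.d.\ if and only if $\tP=\nu$ a.s. Identities between random measures are understood to hold a.s.

\subsection{Exchangeable MVPSs and their mixtures}\label{sec:mixed}

Let $R=\nu(\cdot\mid\cG)$ with $\cG$ countably generated, and let $0<\theta<\infty$. The MVPS$(\theta,\nu,R)$ is the sequence with $X_1\sim\nu$ and
\begin{equation}\label{eq:mvps}
\PP_n=\frac{\theta\nu+\sumN R_{X_i}}{\theta+n}.
\end{equation}
By \cite{berti} (see also \cite[Section 2.2]{ss}), it is exchangeable and its directing random measure has the law of $QR$, where $Q\sim\DP(\theta,\nu)$ is a Dirichlet process. We include the endpoints by setting $Q=\delta_Z$ with $Z\sim\nu$ when $\theta=0$, and $Q=\nu$ when $\theta=\infty$. Formula \eqref{eq:mvps} remains true for $\theta=0$ by properness, and reads $\PP_n=\nu$ for $\theta=\infty$.

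A \textit{mixed MVPS} with parameters $(\nu,R)$ is a sequence that is an MVPS$(\Theta,\nu,R)$ conditionally on a random variable $\Theta\in[0,\infty]$. Conditioning \eqref{eq:mvps} on $\cF_n$ shows that it satisfies \eqref{eq:common} for every $n$, with
\begin{equation}\label{eq:weight}
A_n=\EE\Bigl[\frac{n}{\Theta+n}\Bigm|\cF_n\Bigr].
\end{equation}

\subsection{Stratified species sampling sequences}\label{sec:strata}

The second family of processes has the following ingredients.
\begin{itemize}
\item A measurable map $\tau:\XX\to[0,1]$ such that $\nu\circ\tau^{-1}$ is diffuse. We call $\tau(x)$ the \textit{species} of $x$.
\item A finite or countable partition of $\XX$ into \textit{strata} $D_j\in\sigma(\tau)$ with $\nu(D_j)>0$.
\item A finite measure $\lambda$ equivalent to $\nu$. We put
\[S=\lambda(\cdot\mid\sigma(\tau)),\qquad\lambda_j=\lambda(\cdot\mid D_j),\qquad H_x=\lambda_j\quad\mbox{for }x\in D_j.\]
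\item Random masses $P_{j,l}\geq0$, $l\geq1$, such that $\sum_{j,l}P_{j,l}\lambda_j\leq\nu$ a.s.\ and $\PP(\sum_lP_{j,l}>0)>0$ for each $j$. Their joint law is otherwise arbitrary.
\end{itemize}
Let $Z_{j,l}\sim\lambda_j$ be independent of each other and of the masses. Since $\lambda_jS=\lambda_j$,
\begin{equation}\label{eq:stratified}
\nu+\sum_{j,l}P_{j,l}\bigl(S_{Z_{j,l}}-\lambda_j\bigr)
\end{equation}
is a random probability measure with mean $\nu$. An exchangeable sequence whose directing random measure has this law will be called a \textit{stratified species sampling sequence}. With one stratum, $\lambda=\nu$ and $\tau$ injective, these are the species sampling sequences of \cite{pitman}, apart from the i.i.d.\ one.

\section{Results}\label{sec:results}

For a $\sigma$-algebra $\cG\subseteq\mathcal{X}$, let $k(\cG)\leq\infty$ be the supremum of the number of disjoint sets in $\cG$ having positive $\nu$-measure.

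\begin{theorem}\label{thm:common}
Let $(X_n)_{n\geq1}$ be exchangeable but not i.i.d., with marginal distribution $\nu$, and let $R$ be a probability kernel on $\XX$. Suppose that there are an infinite set $I\subseteq\mathbb{N}$ and $\cF_n$-measurable random variables $A_n\in[0,1]$, $n\in I$, such that, for every bounded measurable $f$,
\begin{equation}\label{eq:approx}
\EE\Bigl|\PP_nf-(1-A_n)\nu f-A_n\cdot\frac1n\sumN Rf(X_i)\Bigr|=o\Bigl(\frac1n\Bigr)\qquad\mbox{as }n\to\infty\mbox{ in }I.
\end{equation}
Then $R=\nu(\cdot\mid\cG)$ with $\cG=\sigma(R)$. Moreover:
\begin{enumerate}
\item[(a)] if the $A_n$ are deterministic, then $\theta=\lim_{n\in I}n(1-A_n)$ exists in $[0,\infty)$ and $(X_n)_{n\geq1}$ is an MVPS$(\theta,\nu,R)$;
\item[(b)] if $k(\cG)=\infty$, then $(X_n)_{n\geq1}$ is a mixed MVPS with parameters $(\nu,R)$, and the law of $\Theta$ is unique.
\end{enumerate}
Conversely, every mixed MVPS satisfies \eqref{eq:common} for all $n$, with the weights \eqref{eq:weight}.
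\end{theorem}

\begin{remark}
Part (a) contains the characterization in \cite[Theorem 3.1]{ss}. Indeed, if \eqref{eq:fixed} holds and the sequence is not i.i.d., then $\PP_n\neq\nu$ with positive probability. Comparing with \eqref{eq:mvps} gives $a_n=n/(\theta+n)$, and $\theta>0$ because $a_1<1$. If the sequence is i.i.d., then \eqref{eq:fixed} forces $R_x=\nu$ a.e., and the weights play no role.

For $R_x=\delta_x$, part (b) characterizes Dirichlet processes with a random concentration parameter for every base measure of infinite support, including those with atoms. It also shows that the approximate rule \eqref{eq:approx} implies an exact rule at every sample size.
\end{remark}

\begin{example}[The rate is sharp]
Let $\nu$ be uniform on $[0,1]$, let $\lambda_1,\lambda_2$ be uniform on its two halves, and take $R_x=\delta_x$. Choose $J$ uniformly from $\{1,2\}$ and then $\tP\sim\DP(1,\lambda_J)$. The first observation reveals $J$, so $\PP_n=(\lambda_J+\sumN\delta_{X_i})/(n+1)$. With $A_n=1$, the left-hand side of \eqref{eq:approx} is at most $2\|f\|_\infty/(n+1)$. The sequence is not a mixed MVPS with parameters $(\nu,R)$, since $\tP([0,1/2])\in\{0,1\}$ would force $\Theta=0$, whereas $\PP(X_1\neq X_2)=1/2$. Thus both (a) and (b) fail if $o(1/n)$ is replaced by $O(1/n)$.
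\end{example}

\subsection{A separate weight for each observation}

We now turn to \eqref{eq:free}. The $w_{n,i}$ are real-valued measurable functions, and the only restriction on them concerns $n\leq2$:
\begin{equation}\label{eq:P}\tag{P}
\begin{gathered}
w_{1,1}>0\ \ \nu\mbox{-a.e., and }w_{2,1},w_{2,2}>0\mbox{ a.e.\ with respect to the part}\\
\mbox{of the law of }(X_1,X_2)\mbox{ that is singular to }\nu\times\nu.
\end{gathered}
\end{equation}
In particular, \eqref{eq:P} holds when $W_{1,1}$, $W_{2,1}$ and $W_{2,2}$ are a.s.\ positive.

\begin{theorem}\label{thm:free}
Let $(X_n)_{n\geq1}$ be exchangeable with marginal distribution $\nu$, and let $R$ be a probability kernel such that $R_x\not\ll\nu$ for $\nu$-a.e.\ $x$. The following are equivalent:
\begin{enumerate}
\item[(i)] \eqref{eq:free} holds for every $n$, with weights satisfying \eqref{eq:P};
\item[(ii)] $(X_n)_{n\geq1}$ is a stratified species sampling sequence and, in the notation of Section \ref{sec:strata}, there is a measurable $\gamma>0$ such that
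\begin{equation}\label{eq:kernel}
R_x=\nu+\gamma(x)(S_x-H_x)\qquad\mbox{for }\nu\mbox{-a.e. }x.
\end{equation}
\end{enumerate}
In that case, all the $W_{n,i}$ can be chosen non-negative. If, in addition, $R_x\perp\nu$ for $\nu$-a.e.\ $x$, then $R=\nu(\cdot\mid\sigma(\tau))$ and
\begin{equation}\label{eq:sss}
\tP\overset{d}{=}\sum_{l\geq1}P_lR_{Z_l}+\Bigl(1-\sum_{l\geq1}P_l\Bigr)\nu,
\end{equation}
where $P_l\geq0$, $\sum_lP_l\leq1$, and the $Z_l$ are i.i.d.\ with law $\nu$ and independent of $(P_l)_{l\geq1}$.
\end{theorem}

For $R_x=\delta_x$, the assumption on $R$ says that $\nu$ is diffuse, and \eqref{eq:sss} is the representation known from \cite{hp,pitman}. The proof of \eqref{eq:kernel} uses only the rules for $n=1,2$ and the exchangeability of $(X_1,X_2,X_3)$.

\begin{example}[Two strata]
Kernels that are not conditional distributions occur even when \eqref{eq:free} is a convex combination. Let $\nu$ be uniform on $[0,1]$, let $D_1,D_2$ be its two halves, and take $\lambda=\nu$ and $\tau(x)=x$. For independent $Q_j\sim\DP(1,\lambda_j)$, put
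\[\tP=\tfrac12\nu+\tfrac14(Q_1+Q_2),\qquad R_x=\tfrac12\delta_x+\tfrac12\lambda_{3-j}\quad\mbox{for }x\in D_j.\]
Then (ii) holds with $\gamma=1/2$. The weights given by \eqref{eq:W} below are non-negative and sum to $2\PP_n(\{X_1,\ldots,X_n\})\leq1$. Since $R^2\neq R$, the kernel is not an r.c.d.
\end{example}

\begin{example}[The hypotheses are needed]
Let $\XX=[0,1]\times\{0,1,2\}$ and $\tP=\delta_Z\times\frac12(\delta_0+\delta_J)$, where $Z$ and $J$ are independent and uniform on $[0,1]$ and $\{1,2\}$. Define
\[R_{(z,j)}=\delta_z\times\tfrac12(\delta_0+\delta_j)\quad\mbox{for }j=1,2,\qquad R_{(z,0)}=\tfrac12\bigl(R_{(z,1)}+R_{(z,2)}\bigr).\]
Then $\PP_n=R_{X_i}$, where $X_i$ is the first of $X_1,\ldots,X_n$ with non-zero second coordinate, or $X_1$ if there is none. Here $R_x\perp\nu$, but $R^2\neq R$. Hence positivity in \eqref{eq:P} cannot be weakened to non-negativity.

The singular component is also needed. If $\XX=\{0,1\}$ and $R_x=\delta_x$, then $\PP_n-\nu$ is always a multiple of $\delta_{X_1}-\nu$, and every exchangeable sequence that is not i.i.d.\ satisfies (i).
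\end{example}

\subsection{The $k$-color case}\label{sec:finite}

We return to \eqref{eq:common} and record what the proof of Theorem \ref{thm:common} gives when $k(\cG)<\infty$. Let $\Delta$ be the simplex of probability vectors in $\RR^m$, with vertices $e_1,\ldots,e_m$, and let $v\in\Delta$ have positive coordinates. We identify the interior of $\Delta$ with $\RR^{m-1}$ through $\eta_j=\log(p_j/v_j)-\log(p_m/v_m)$, $j<m$, and set $\eta_m=0$. The relative entropy
\[L=\sum_{j=1}^mv_j\log\frac{v_j}{p_j}=\log\sum_{j=1}^mv_je^{\eta_j}-\sum_{j=1}^mv_j\eta_j\]
is a smooth, strictly convex function of $\eta$, with minimum $0$ at $\eta=0$ and with $\partial L/\partial\eta_j=p_j-v_j$. The Dirichlet distribution with parameter $\theta v$ is proportional to $e^{-\theta L}d\eta$.

For $0<t<\infty$, let $U_t$ be the measure $d\eta$ restricted to the compact set $\{L\leq t\}$ and normalized. Put $U_0=\delta_v$ and $U_\infty=\sum_jv_j\delta_{e_j}$. As a law on $\Delta$, every $U_t$ has mean $v$; for $0<t<\infty$, this follows from $\int\nabla(t-L)_+\,d\eta=0$.

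\begin{proposition}\label{prop:finite}
Under the assumptions of Theorem \ref{thm:common}, suppose that $3\leq m=k(\cG)<\infty$. Let $D_1,\ldots,D_m\in\cG$ partition $\XX$, with $v_j=\nu(D_j)>0$. Then $R_x=\nu(\cdot\mid D_j)$ for a.e.\ $x\in D_j$, and $\tP=\sum_j\tilde{p}_j\,\nu(\cdot\mid D_j)$, where the law of $\tilde{p}$ is a mixture of the $U_t$, $t\in[0,\infty]$. Conversely, every such sequence satisfies \eqref{eq:common} for all $n$.
\end{proposition}

This is an analogue of Khinchin's representation of unimodal laws. We make no claim about the prior in two situations: under \eqref{eq:common} with random weights and $k(\cG)=2$, and under \eqref{eq:free} when $R_x\ll\nu$ on a set of positive measure.

\section{Proofs}\label{sec:proofs}

Both theorems use the following known fact; compare \cite[Proposition 2.6 and Corollary 2.7]{css}.

\begin{lemma}\label{lem:rcd}
Let $\lambda\neq0$ be a finite measure and $S$ a probability kernel. If $\lambda S=\lambda$ and $S_y=S_x$ for $\lambda(dx)S_x(dy)$-a.e.\ $(x,y)$, then $S=\lambda(\cdot\mid\sigma(S))$.
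\end{lemma}

\begin{proof}
For a.e.\ $x$, the measure $S_x$ is carried by $\{y:S_y=S_x\}$, so $S_x(G)=\ind_G(x)$ for all $G\in\sigma(S)$. For such $G$ and any $B\in\mathcal{X}$, we get $\int_GS_x(B)\lambda(dx)=\int S_x(B\cap G)\lambda(dx)=\lambda(B\cap G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:common}]
The converse was shown in Section \ref{sec:mixed}. For the direct part, we first identify $R$ by letting $n\to\infty$, and then read the prior from the terms of order $1/n$.

\medskip
\noindent\textit{Step 1: $\nu R=\nu$.} By a diagonal argument, there is an infinite $I'\subseteq I$ along which the random error in \eqref{eq:approx} tends to zero a.s., for all $f=\ind_B$ with $B\in\mathcal{A}$. By \eqref{eq:limits}, outside a null set, every limit point $A$ of $(A_n)_{n\in I'}$ satisfies
\begin{equation}\label{eq:fixedpoint}
\tP=(1-A)\nu+A\,\tP R.
\end{equation}
Take $A=\limsup_{n\in I'}A_n$. Then $\EE[A]>0$, since the sequence is not i.i.d.

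Let $\zeta=\tP R-\tP$ and $\mu=\EE[\zeta]=\nu R-\nu$. Applying $R$ to \eqref{eq:fixedpoint} and subtracting \eqref{eq:fixedpoint} gives $\zeta=(1-A)\mu+A\,\zeta R$. On $\{A<1\}$, iteration yields
\[\zeta=\sum_{i\geq0}(1-A)A^i\mu R^i.\]
This formula also holds on $\{A=1\}$, where $\zeta=0$ by \eqref{eq:fixedpoint}. Take expectations and move the term $i=0$ to the left. We obtain
\[\mu=\sum_{i\geq1}c_i\,\mu R^i,\qquad c_i=\frac{\EE[(1-A)A^i]}{\EE[A]},\]
where $c_1\geq c_2\geq\cdots\geq0$ and $\sum_ic_i\leq1$. If $c_1=0$, then $\mu=0$.

Suppose $c_1>0$, fix a bounded $f$, and put $u_r=\mu R^rf$ for $r\geq0$. Then $u_r=\sum_ic_iu_{r+i}$. Any sum of consecutive terms of $(u_r)$ telescopes and is at most $2\|f\|_\infty$. If $u^*=\sup_ru_r$ were positive, we would have
\[u^*-u_r\geq\sum_{i\geq1}c_i(u^*-u_{r+i})\geq c_1(u^*-u_{r+1}).\]
Starting from $u_r$ close enough to $u^*$, this would give arbitrarily many consecutive terms above $u^*/2$, a contradiction. Thus $\mu f\leq0$ for every $f$, and so $\mu=0$.

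\medskip
\noindent\textit{Step 2: $R$ is an r.c.d.} Equation \eqref{eq:fixedpoint} now reads $\tP-\nu=A(\tP-\nu)R$. Since $R$ does not increase the total variation norm, every limit point $A$ equals $1$ on $\Omega_1=\{\tP\neq\nu\}$. Hence $A_n\to1$ along $I'$ a.s.\ on $\Omega_1$, and
\begin{equation}\label{eq:invariant}
\tP R=\tP\qquad\mbox{a.s.}
\end{equation}

Fix $B\in\mathcal{A}$, and let $g=R\ind_B$, $f=g-\ind_B$ and $\psi=Rf=Rg-g$. By \eqref{eq:invariant}, $\tP f=\tP\psi=0$ a.s., so $\PP_nf=\nu f=0$. Then \eqref{eq:approx} says that $A_n\sumN\psi(X_i)\to0$ in $L^1$. Consequently, $\ind_{\Omega_1}\sumN\psi(X_i)\to0$ in probability along $I'$. On the other hand, the central limit theorem gives
\[\PP\Bigl(\Bigl|\sumN\psi(X_i)\Bigr|\leq1\Bigm|\tP\Bigr)\longrightarrow0\qquad\mbox{on }\{\tP\psi^2>0\}.\]
Therefore $\tP\psi^2=0$ a.s.\ on $\Omega_1$, and $\nu\psi^2=\EE[\tP\psi^2]=\PP(\Omega_1^c)\,\nu\psi^2$. As $\PP(\Omega_1)>0$, we conclude that $Rg=g$ $\nu$-a.e. Together with $\nu R=\nu$, this gives
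\[\iint\bigl(g(y)-g(x)\bigr)^2R_x(dy)\nu(dx)=2\nu g^2-2\nu(gRg)=0.\]
Letting $B$ range over $\mathcal{A}$ and applying Lemma \ref{lem:rcd}, we obtain $R=\nu(\cdot\mid\cG)$.

By \eqref{eq:invariant}, $\PP(X_1\in B_1,\ldots,X_N\in B_N)=\EE\prod_iR_{X_i}(B_i)$, and the functions $R\ind_{B_i}$ are $\cG$-measurable. This has the following consequence.
\begin{itemize}
\item[$(*)$] If $(X_n)_{n\geq1}$ and the sequence directed by a random probability measure $Q$ give the same probability to every rectangle with sides in $\cG$, then $\tP\overset{d}{=}QR$.
\end{itemize}

\noindent\textit{Step 3: an identity for the prior, and part (a).} In the rest of this proof, a partition means a finite partition $D_1,\ldots,D_m\in\cG$ of $\XX$ with all $v_j=\nu(D_j)>0$. Given one, let $\tilde{p}=(\tP(D_j))_j$, let $\pi$ be its law, and let $\hat{p}_n$ be the vector of empirical frequencies of the cells. By properness, $\hat{p}_{n,j}=\frac1n\sumN R_{X_i}(D_j)$ a.s. For $\varphi\in C^2(\RR^m)$, define the vector $\Lambda\varphi$ by
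\[\Lambda_j\varphi(p)=p_j\Bigl(\partial_j\varphi(p)-\sum_{l=1}^mp_l\,\partial_l\varphi(p)\Bigr).\]
Given $\tilde{p}=p$, the vector $\hat{p}_n$ has mean $p$ and covariance matrix $(\mathrm{diag}(p)-pp^\top)/n$, and the mean of $|\hat{p}_n-p|^3$ is $O(n^{-3/2})$ uniformly in $p$. Taylor's formula therefore gives
\[n\,\EE[\varphi(\hat{p}_n)(\hat{p}_n-\tilde{p})]\longrightarrow\int\Lambda\varphi\,d\pi.\]
On the left, we may replace $\tilde{p}$ by $\EE[\tilde{p}\mid\cF_n]$, which equals $(1-A_n)v+A_n\hat{p}_n$ up to $o(1/n)$ in $L^1$ for $n\in I$. Hence
\begin{equation}\label{eq:stein}
\int\Lambda\varphi\,d\pi=\lim_{n\in I}\EE\bigl[n(1-A_n)\,\varphi(\hat{p}_n)(\hat{p}_n-v)\bigr].
\end{equation}
Taking $\varphi=p_j-v_j$ in the $j$th coordinate and summing over $j$, we get
\begin{equation}\label{eq:mass}
\lim_{n\in I}\EE\bigl[n(1-A_n)|\hat{p}_n-v|^2\bigr]=\int\sum_jp_j(1-p_j)\,d\pi.
\end{equation}

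Suppose that the $A_n$ are deterministic. By $(*)$ with $Q=\nu$, some partition has $\EE|\tilde{p}-v|^2>0$. For this partition, \eqref{eq:mass} shows that $n(1-A_n)$ has a limit $\theta\in[0,\infty)$ along $I$. Now take any partition, and use $\varphi(p)=p^{\bn}=\prod_jp_j^{n_j}$ in \eqref{eq:stein}. With $|\bn|=\sum_jn_j$, we have $\Lambda_jp^{\bn}=(n_j-|\bn|p_j)p^{\bn}$, so
\[(\theta+|\bn|)\,\EE[\tilde{p}^{\,\bn+e_j}]=(\theta v_j+n_j)\,\EE[\tilde{p}^{\,\bn}].\]
Together with $\EE[\tilde{p}]=v$, this recursion determines the moments of $\tilde{p}$. They are those of $(Q(D_j))_j$ for $Q\sim\DP(\theta,\nu)$. Part (a) follows from $(*)$.

\medskip
\noindent\textit{Step 4: if $m\geq3$, then $\pi$ is a mixture of the laws $U_t$ of Section \ref{sec:finite}.} We turn \eqref{eq:stein} into a differential equation for the prior, in the spirit of the treatment of constant weights by Diaconis and Ylvisaker \cite{dy}.

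Define measures on $\Delta$ by $\kappa_n(B)=\EE[n(1-A_n)\ind_B(\hat{p}_n)]$. By \eqref{eq:mass}, the measures $|p-v|^2\kappa_n(dp)$ converge weakly along a subsequence. Dividing the limit by $|p-v|^2$ gives a locally finite measure $\kappa\geq0$ on $\Delta\setminus\{v\}$ such that
\begin{equation}\label{eq:weak}
\int\Lambda\varphi\,d\pi=\int\varphi(p)(p-v)\,\kappa(dp)\qquad\mbox{for all }\varphi\in C^2(\RR^m)\mbox{ vanishing near }v.
\end{equation}

Consider first a face $F_l=\{p\in\Delta:p_l=0\}$. Let $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and apply \eqref{eq:weak} to $\varphi(p)\chi(p_l/\epsilon)$, where $\varphi\in C^2(\RR^m)$ is arbitrary and $\epsilon<v_l/2$. The functions
\[\Lambda_j\bigl[\chi(p_l/\epsilon)\bigr]=\frac{p_l}{\epsilon}\,\chi'(p_l/\epsilon)\,(\ind_{\{j=l\}}-p_j)\]
are uniformly bounded and tend to zero pointwise as $\epsilon\to0$. By dominated convergence,
\[\int_{F_l}\Lambda\varphi\,d\pi=\int_{F_l}\varphi(p)(p-v)\,\kappa(dp).\]
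The $l$th coordinate with $\varphi=1$ gives $\kappa(F_l)=0$. The $j$th coordinate with $\varphi=p_j$ then gives $\int_{F_l}p_j(1-p_j)\,d\pi=0$. Thus, on the boundary of $\Delta$, the measure $\pi$ is carried by the vertices.

In the interior, $\Lambda_j=\partial/\partial\eta_j$ for $j<m$. So \eqref{eq:weak} says that
\[\nabla\pi=-\kappa\,\nabla L\]
as distributions on $\RR^{m-1}\setminus\{0\}$. Near any $\eta\neq0$, complete $L$ to a smooth coordinate system $(L,y_2,\ldots,y_{m-1})$. By the chain rule for distributions, $\partial_{y_i}\pi=0$ and $\partial_L\pi=-\kappa\leq0$. Hence, locally, $\pi=h(L)\,d\eta$ with $h$ non-increasing, and $h$ is unique if taken right-continuous. The level sets $\{L=t\}$, $t>0$, are boundaries of convex bodies in $\RR^{m-1}$, so they are connected when $m\geq3$. The local functions therefore form a single non-increasing function $h$ on $(0,\infty)$.

Since $\pi$ is finite, $h(\infty)=0$, and $h(s)=\int\ind_{\{s<t\}}(-dh)(t)$. It follows that $h(L)\,d\eta$ is an integral of the $U_t$, $0<t<\infty$, against a positive measure. An atom at $v$ is a multiple of $U_0$. Finally, $\pi$ and all the $U_t$ have mean $v$, so the remaining mass at the vertices is a multiple of $U_\infty$.

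\medskip
\noindent\textit{Step 5: part (b).} Write $(\theta)_N=\theta(\theta+1)\cdots(\theta+N-1)$, and define measures $C_{N,K}$ on $\XX^N$ by the polynomial identity
\begin{equation}\label{eq:C}
\prod_{i=1}^N\Bigl(\theta\nu+\sum_{r<i}\delta_{x_r}\Bigr)(dx_i)=\sum_{K=1}^N\theta^KC_{N,K}(dx_1,\ldots,dx_N).
\end{equation}
Divided by $(\theta)_N$, this is the law of a sample of size $N$ from $\DP(\theta,\nu)$ \cite{bm}. In particular, the one-dimensional marginals of $C_{N,K}$ are dominated by $\nu$. We claim that there are real numbers $V_{N,K}$ such that
\begin{equation}\label{eq:V}
\PP\bigl((X_1,\ldots,X_N)\in\cdot\,\bigr)=\sum_{K=1}^NV_{N,K}\,C_{N,K}(\cdot)\qquad\mbox{on rectangles with sides in }\cG.
\end{equation}

First fix a partition with $m\geq3$. Let $q$ be a homogeneous polynomial of degree $N$ whose integral under the Dirichlet distribution with parameter $\theta v$ vanishes for all $\theta>0$. Then
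\[0=\int qe^{-\theta L}\,d\eta=\theta\int_0^\infty e^{-\theta t}\Bigl(\int_{\{L\leq t\}}q\,d\eta\Bigr)dt\qquad\mbox{for all }\theta>0.\]
Uniqueness of Laplace transforms and continuity in $t$ give $\int q\,dU_t=0$ for $0<t<\infty$. The same holds for $U_0$ and $U_\infty$, which are the weak limits of these Dirichlet distributions as $\theta\to\infty$ and $\theta\to0$. By Step 4, $\int q\,d\pi=0$. By finite-dimensional duality, the vector $(\EE[\tilde{p}^{\,\bn}])_{|\bn|=N}$ is a linear combination of the corresponding Dirichlet moment vectors.

Hence the vectors $(V_{N,K})_K$ for which \eqref{eq:V} holds on products of cells of this partition form a non-empty affine subspace of $\RR^N$. These subspaces shrink under refinement, and any two partitions have a common refinement up to null sets. A subspace of minimal dimension is therefore contained in all the others. This proves the claim.

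Since $k(\cG)=\infty$, there are disjoint non-null sets $G_1,\ldots,G_K\in\cG$ with $\nu(G_1)$ arbitrarily small. On $G=G_1\times\cdots\times G_K\times G_1^{N-K}$, the measure \eqref{eq:C} has mass
\[\theta^K\prod_{j=1}^K\nu(G_j)\prod_{i=1}^{N-K}\bigl(\theta\nu(G_1)+i\bigr).\]
Reading off the coefficients and using \eqref{eq:V}, we find
\[V_{N,K}=\lim_{\nu(G_1)\to0}\frac{\PP\bigl((X_1,\ldots,X_N)\in G\bigr)}{(N-K)!\,\prod_{j=1}^K\nu(G_j)}.\]
So the $V_{N,K}$ are unique and non-negative, and $V_{1,1}=1$. By \eqref{eq:C}, integrating out the last coordinate of $C_{N+1,K}$ gives $NC_{N,K}+C_{N,K-1}$, where $C_{N,0}=C_{N,N+1}=0$. Uniqueness then yields
\[V_{N,K}=NV_{N+1,K}+V_{N+1,K+1},\qquad1\leq K\leq N.\]

Gnedin and Pitman \cite[Section 4.3 and Theorem 12]{gp} proved that every non-negative solution of this recursion with $V_{1,1}=1$ has the form $V_{N,K}=\EE[\Theta^K/(\Theta)_N]$, for a random variable $\Theta\in[0,\infty]$ whose law is unique. The ratio is defined at the endpoints by continuity. Thus the right-hand side of \eqref{eq:V} is the law of a sample from $Q$, where $Q\sim\DP(\Theta,\nu)$ given $\Theta$. By $(*)$, $(X_n)_{n\geq1}$ is a mixed MVPS. Finally, in any such representation, $QR=Q$ on $\cG$ by properness. So the law of $\Theta$ must reproduce the array $(V_{N,K})$, and is unique.
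\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Steps 1--5 prove that (i) implies (ii), and Step 6 proves the converse. As in \cite{ss}, we use the Lebesgue decomposition of $R$ and the symmetry of the law of $(X_1,X_2,X_3)$.

\medskip
\noindent\textit{Step 1: two observations.} Since $\mathcal{X}$ is countably generated, $R_x$ has a jointly measurable density with respect to $R_x+\nu$. Let $\Gamma_0\subseteq\XX^2$ be the set where this density equals one. Its section at $x$ is $\nu$-null and carries the singular part of $R_x$. Write that part as $\gamma(x)S_x$, where $\gamma(x)>0$ and $S_x$ is a probability measure, ignoring a null set of $x$. Then
\begin{equation}\label{eq:decomp}
R_x-\nu=\gamma(x)(S_x-H_x),
\end{equation}
where $H_x\ll\nu$ is a signed measure of total mass one. We must show that $S$ and $H$ have the form given in Section \ref{sec:strata}.

Put $s=w_{1,1}\gamma$. This is the mass of the singular part of $\PP_1$, so $0<s\leq1$ a.e. Define $\lambda$, $M$, $d$ and $c$ by
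\begin{gather*}
\lambda(dx)=s(x)\nu(dx),\qquad M(dx,dy)=\lambda(dx)S_x(dy),\\
H_x(dy)=d(x,y)\lambda(dy),\qquad c(x,y)=-s(x)s(y)d(x,y).
\end{gather*}
By \eqref{eq:free}, the law of $(X_1,X_2)$ is $(1+c)\,\nu^2+M$, and this is its Lebesgue decomposition with respect to $\nu^2=\nu\times\nu$. Both parts are therefore symmetric. In particular, $d$ is symmetric a.e.\ and $\lambda S=\lambda$.

Let $\Gamma$ be the union of $\Gamma_0$ and its transpose. It is symmetric, it is $\nu^2$-null, and it carries $M$. Since $\lambda S=\lambda$, any given $\nu$-null set is $S_y$-null for a.e.\ $y$. Hence $S_x\perp S_y$ for $\nu^2$-a.e.\ $(x,y)$.

\medskip
\noindent\textit{Step 2: three observations.} By exchangeability, $\PP_2$ is a symmetric function of $(X_1,X_2)$. Averaging \eqref{eq:free} over the two orders shows that, at $(X_1,X_2)=(x,y)$,
\[\PP_2(dz)=f(x,y,z)\nu(dz)+w(x,y)S_x(dz)+w(y,x)S_y(dz),\]
where
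\begin{align*}
w(x,y)&=\tfrac12\gamma(x)\bigl(w_{2,1}(x,y)+w_{2,2}(y,x)\bigr),\\
f(x,y,z)&=1-s(z)\bigl\{w(x,y)d(x,z)+w(y,x)d(y,z)\bigr\}.
\end{align*}
By \eqref{eq:P}, $w>0$ $M$-a.e. Off $\Gamma$, the three terms of $\PP_2$ are a.s.\ mutually singular. In both cases, each term is a non-negative measure.

Put $u(x,y)=(1+c(x,y))w(x,y)/s(x)$. The law of $(X_1,X_2,X_3)$ is the sum of the five measures
\begin{align*}
T_0&=(1+c(x,y))f(x,y,z)\,\nu(dx)\nu(dy)\nu(dz),\\
T_{12}&=f(x,y,z)\,M(dx,dy)\nu(dz),\\
T_{13}&=u(x,y)\,M(dx,dz)\nu(dy),\\
T_{23}&=u(y,x)\,M(dy,dz)\nu(dx),\\
T_*&=M(dx,dy)\bigl\{w(x,y)S_x(dz)+w(y,x)S_y(dz)\bigr\}.
\end{align*}
Under $T_0$, no pair of coordinates lies in $\Gamma$. Under $T_{ij}$, only the pair $(i,j)$ does, because both marginals of $M$ equal $\lambda\ll\nu$. Under $T_*$, at least two pairs do. Exchangeability therefore implies that $T_0$ and $T_*$ are symmetric, and that swapping $y$ and $z$ maps $T_{13}$ to $T_{12}$.

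The last fact says that $f(x,y,z)=u(x,z)$ for $(M\times\nu)$-a.e.\ $(x,y,z)$. With $J_x(dz)=(1-u(x,z))\nu(dz)$, it becomes
\begin{equation}\label{eq:J}
w(x,y)H_x+w(y,x)H_y=J_x=J_y\qquad\mbox{for }M\mbox{-a.e. }(x,y).
\end{equation}
The second equality holds because $M$ and the left-hand side are symmetric. Taking total masses, with $b(x)=J_x(\XX)$, we get
\begin{equation}\label{eq:b}
w(x,y)+w(y,x)=b(x)=b(y)\in(0,1]\qquad\mbox{for }M\mbox{-a.e. }(x,y).
\end{equation}

\noindent\textit{Step 3: $S$ is an r.c.d.} Let
\[M_1=b(x)\lambda(dx)S_x(dy)S_x(dz),\]
and let $M_2$ and $M_3$ be the analogous measures in which $y$ and $z$, respectively, play the role of $x$. By \eqref{eq:b} and the symmetry of $M$,
\[M_1=b(x)M(dx,dy)S_x(dz),\qquad M_2=b(x)M(dx,dy)S_y(dz).\]
Thus $T_*=\omega M_1+(1-\omega)M_2$ with $\omega(x,y)=w(x,y)/b(x)$. After a change on an $M$-null set, $0<\omega<1$ everywhere. Since $T_*$ is symmetric, it has a representation of this kind in terms of each pair $M_i,M_j$ with $i\neq j$.

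Take densities with respect to $M_1+M_2+M_3$. At almost every point, the density $t$ of $T_*$ is a convex combination, with positive coefficients, of any two of the densities $m_1,m_2,m_3$ of $M_1,M_2,M_3$. Order these as $m_{(1)}\leq m_{(2)}\leq m_{(3)}$. Then $t$ lies in both $[m_{(1)},m_{(2)}]$ and $[m_{(2)},m_{(3)}]$, so $t=m_{(2)}$. Positivity of the coefficients now forces $m_{(1)}=m_{(2)}=m_{(3)}$.

Hence $M_1=M_2$, which means that $S_x=S_y$ for $M$-a.e.\ $(x,y)$. By Lemma \ref{lem:rcd}, $S=\lambda(\cdot\mid\sigma(S))$. Choose $\tau:\XX\to[0,1]$ generating $\sigma(S)$. Its law under $\nu$ is diffuse, since on a level set of $\tau$ with positive measure we would have $S_x\ll\nu$.

\medskip
\noindent\textit{Step 4: the strata.} Fix $B\in\mathcal{A}$ and let $g(x)=b(x)H_x(B)-J_x(B)$. By \eqref{eq:J} and \eqref{eq:b},
\[w(x,y)g(x)+w(y,x)g(y)=0\qquad M\mbox{-a.e.}\]
Since $w>0$, we have $M(G\times G)=0$ for $G=\{g>0\}$ and for $G=\{g<0\}$. By Step 3, $M(G\times G)=\int S_x(G)^2\lambda(dx)$, which vanishes only if $\lambda(G)=0$. So $g=0$ a.e., and therefore $J_x=b(x)H_x$ for a.e.\ $x$. By \eqref{eq:J}, \eqref{eq:b} and the definition of $J$, this gives
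\begin{equation}\label{eq:H}
H_x=H_y\quad M\mbox{-a.e.},\qquad u(x,y)=1-s(y)b(x)d(x,y)\quad\nu^2\mbox{-a.e.}
\end{equation}

The density of $T_0$ can now be computed:
\begin{align*}
(1+c(x,y))f(x,y,z)&=1+c(x,y)-s(z)\bigl\{s(x)u(x,y)d(x,z)+s(y)u(y,x)d(y,z)\bigr\}\\
&=1+c(x,y)+c(x,z)+c(y,z)+s(x)s(y)s(z)(\beta_1+\beta_2),
\end{align*}
where
\[\beta_1=b(x)d(x,y)d(x,z),\qquad\beta_2=b(y)d(y,x)d(y,z),\qquad\beta_3=b(z)d(z,x)d(z,y).\]
Symmetry of $T_0$ gives $\beta_1+\beta_2=\beta_1+\beta_3=\beta_2+\beta_3$, so $\beta_1=\beta_2$ a.e. Thus, for a.e.\ $(x,y)$ with $d(x,y)\neq0$, we have $b(x)H_x=b(y)H_y$. Comparing total masses, $H_x=H_y$ for such pairs.

It follows that, for a.e.\ $x$, the measure $H_x$ is carried by the class $\{y:H_y=H_x\}$. This class has positive $\lambda$-measure, since $0\neq H_x\ll\lambda$. Hence countably many non-null classes $D_j$ cover $\XX$ up to a null set, and $d=0$ a.e.\ outside $\bigcup_jD_j\times D_j$. On $D_j\times D_j$, the function $d$ is symmetric and does not depend on its first argument, so it is constant a.e. Therefore $H_x=\lambda(\cdot\mid D_j)=\lambda_j$ for a.e.\ $x\in D_j$.

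By \eqref{eq:H}, $S_x(D_j)=\ind_{D_j}(x)$ a.e. After changes on null sets, we may thus assume that the $D_j$ belong to $\sigma(\tau)$ and partition $\XX$, and that $H_x=\lambda_j$ on $D_j$. With \eqref{eq:decomp}, this proves \eqref{eq:kernel}.

\medskip
\noindent\textit{Step 5: the directing random measure.} Let $Y_i=\tau(X_i)$, $\mathcal{Y}_n=\{Y_1,\ldots,Y_n\}$ and $p_t=\tP(\tau=t)$. Write $S_x=S^{\tau(x)}$ and $H_x=H^{\tau(x)}$. Almost surely, $S_{X_i}$ is carried by $\{\tau=Y_i\}$, while $\nu$ and the $\lambda_j$ give no mass to a single species. Evaluating \eqref{eq:free} on $\{\tau=t\}$ thus gives $\PP_n(\tau=t)=\sum_{i\leq n:Y_i=t}W_{n,i}\gamma(X_i)$. Hence
\begin{equation}\label{eq:pred}
\PP_n=\nu+\sum_{t\in\mathcal{Y}_n}\PP_n(\tau=t)(S^t-H^t)=\nu+\EE\Bigl[\sum_{t\in\mathcal{Y}_n}p_t(S^t-H^t)\Bigm|\cF_n\Bigr].
\end{equation}
Every $t$ with $p_t>0$ is eventually observed. Evaluating \eqref{eq:pred} on the sets in $\mathcal{A}$ and passing to the limit in $L^1$, we obtain
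\begin{equation}\label{eq:atoms}
\tP=\nu+\sum_tp_t(S^t-H^t).
\end{equation}
Condition \eqref{eq:atoms} on $\cF_n$ and subtract \eqref{eq:pred}. With $\PP_0=\nu$ and $\mathcal{Y}_0=\emptyset$, this gives
\begin{equation}\label{eq:unseen}
\EE\Bigl[\sum_{t\notin\mathcal{Y}_n}p_t(S^t-H^t)\Bigm|\cF_n\Bigr]=0,\qquad n\geq0.
\end{equation}

It remains to show that the species can be drawn independently of their masses within each stratum. For bounded measurable $g$ on $[0,1]$, put $\bar{g}(t)=H^t(g\circ\tau)$. Then $(S^t-H^t)(g\circ\tau)=g(t)-\bar{g}(t)$ for every observed $t$.

Fix such functions $g_1,\ldots,g_r$ and integers $n_2,\ldots,n_r\geq2$. Split the first $n=n_2+\cdots+n_r$ indices into blocks of these sizes. Let $F=\prod_{i\geq2}g_i(t_i)$ if the species are constant on the blocks, with distinct values $t_2,\ldots,t_r$, and let $F=0$ otherwise. For $m\geq0$, apply \eqref{eq:unseen} at time $n+m$ to $g_1\circ\tau$, multiply by $F$, and take expectations by conditioning on $\tP$. A species that is observed twice has positive mass a.s., so
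\[\EE\sum_{t_1,\ldots,t_r\text{ distinct}}(g_1-\bar{g}_1)(t_1)\,p_{t_1}(1-p_{t_1})^m\prod_{i=2}^rg_i(t_i)p_{t_i}^{n_i}=0.\]
By linear combinations in $m$, the factor $p_{t_1}(1-p_{t_1})^m$ can be replaced by $p_{t_1}^{n_1}$. Applying the result to one index at a time, we get, for all $n_1,\ldots,n_r\geq2$,
\begin{equation}\label{eq:moments}
\EE\sum_{t_1,\ldots,t_r\text{ distinct}}\ \prod_{i=1}^rg_i(t_i)p_{t_i}^{n_i}=\EE\sum_{t_1,\ldots,t_r\text{ distinct}}\ \prod_{i=1}^r\bar{g}_i(t_i)p_{t_i}^{n_i}.
\end{equation}

Let $P_{j,1}\geq P_{j,2}\geq\cdots$ be the positive masses $p_t$ of the species in $D_j$, padded with zeros if necessary. Take $Z_{j,l}\sim\lambda_j$ independent of each other and of $\tP$. Consider the random measures
\[\rho=\sum_tp_t^2\,\delta_{(t,p_t)},\qquad\rho'=\sum_{j,l}P_{j,l}^2\,\delta_{(\tau(Z_{j,l}),P_{j,l})}\]
on $[0,1]^2$, both of mass at most one. Every mixed moment of the variables $\int g(t)p^m\rho(dt,dp)$ is a finite sum of terms like the left-hand side of \eqref{eq:moments}. The same moment for $\rho'$ is the corresponding sum of right-hand sides. These variables are bounded, and the functions $g(t)p^m$ with $g$ continuous span a dense subspace of $C([0,1]^2)$. Hence $\rho\overset{d}{=}\rho'$.

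By \eqref{eq:atoms}, $\tP$ is a measurable function of $\rho$, so it has the law of \eqref{eq:stratified}. Its absolutely continuous part is $\nu-\sum_{j,l}P_{j,l}\lambda_j$, which is therefore non-negative. Also, $\PP(X_1\in D_j,Y_1=Y_2)=\lambda(D_j)>0$, so $\PP(P_{j,1}>0)>0$ for every $j$. This proves (ii).

If $R_x\perp\nu$ a.e., then $\gamma=1$, $S_x=R_x$ and $H_x=\nu$ in \eqref{eq:decomp}. So there is one stratum and $\lambda$ is proportional to $\nu$. This gives $R=\nu(\cdot\mid\sigma(\tau))$ and \eqref{eq:sss}.

\medskip
\noindent\textit{Step 6: (ii) implies (i).} Let $\tP$ be given by \eqref{eq:stratified}, and keep the notation of Step 5. The species $\tau(Z_{j,l})$ are a.s.\ distinct, so \eqref{eq:atoms} holds. For bounded measurable $F$ on $\XX^n$, the conditional expectation of
\[F(X_1,\ldots,X_n)\ind_{\{\tau(Z_{j,l})\notin\mathcal{Y}_n\}}\]
given all the masses and all the $Z$'s is the integral of $F$ against the $n$-fold product of $\tP-P_{j,l}S_{Z_{j,l}}$. This measure does not involve $Z_{j,l}$, and $\EE[S_{Z_{j,l}}-\lambda_j]=0$. Multiplying by $P_{j,l}(S_{Z_{j,l}}-\lambda_j)$, taking expectations and summing over $j,l$ yields \eqref{eq:unseen}. Together, \eqref{eq:atoms} and \eqref{eq:unseen} give \eqref{eq:pred}. By \eqref{eq:kernel}, this is \eqref{eq:free} with
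\begin{equation}\label{eq:W}
W_{n,i}=\frac{\PP_n(\tau=Y_i)}{\gamma(X_i)\,\#\{r\leq n:Y_r=Y_i\}}\geq0.
\end{equation}

To check \eqref{eq:P}, put $\alpha_{j,r}=\EE\sum_lP_{j,l}^r>0$. For $r=2,3$,
\[\PP\bigl((X_1,X_2)\in\cdot\,,\ Y_1=\cdots=Y_r\bigr)=\sum_j\alpha_{j,r}\,\EE\bigl[S_{Z_{j,1}}\times S_{Z_{j,1}}\bigr].\]
For $r=2$, the first marginal of this measure is $\sum_j\alpha_{j,2}\lambda_j$, which is equivalent to $\nu$. Hence $\PP_1(\tau=Y_1)>0$ a.s. The measures for $r=2$ and $r=3$ are equivalent, so $\PP_2(\tau=Y_1)>0$ a.s.\ on $\{Y_1=Y_2\}$. By \eqref{eq:pred} with $n=1$, this event carries the singular part of the law of $(X_1,X_2)$. So \eqref{eq:P} holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Since $m=k(\cG)$, the sets $D_1,\ldots,D_m$ generate $\cG$ up to null sets. This gives the form of $R$, and \eqref{eq:invariant} gives the form of $\tP$. The law of $\tilde{p}$ was found in Step 4 of the proof of Theorem \ref{thm:common}.

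For the converse, let $\bn$ be the vector of cell counts after $n$ observations, and put $z=(n_j-nv_j)_{j<m}$. The likelihood is proportional to $p^{\bn}$, which equals $v^{\bn}e^{z\cdot\eta-nL}$ in the interior of $\Delta$. For $0<t<\infty$, integration by parts gives
\[\int_{\{L\leq t\}}e^{z\cdot\eta-nL}\,\nabla L\,d\eta=-\frac1n\int e^{z\cdot\eta}\,\nabla\bigl(e^{-nL}-e^{-nt}\bigr)_+d\eta=\frac zn\int e^{z\cdot\eta}\bigl(e^{-nL}-e^{-nt}\bigr)_+d\eta.\]
Since the coordinates of $p-v$ and of $\bn/n-v$ sum to zero, this is equivalent to
\[\int(p-v)\,p^{\bn}\,dU_t=\Bigl(\frac{\bn}{n}-v\Bigr)\int\phi_t\,p^{\bn}\,dU_t,\qquad\phi_t=\bigl(1-e^{-n(t-L)}\bigr)_+\in[0,1].\]
The same identity holds at the endpoints, with $\phi_0=0$ and $\phi_\infty=1$. Integrate it over the mixing law of $t$ and divide by $\int p^{\bn}d\pi$, where $\pi$ is the law of $\tilde{p}$. We obtain $\EE[\tilde{p}\mid\cF_n]-v=A_n(\bn/n-v)$ with $A_n\in[0,1]$, which is \eqref{eq:common}.
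\end{proof}

\end{document}
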